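\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bidiag}{\textsc{BiDiag}\xspace}
\newcommand{\rbidiag}{\textsc{R-BiDiag}\xspace}
\newcommand{\kbidiag}{\textsc{K-BiDiag}\xspace}
\newcommand{\greedy}{\textsc{BiDiagGreedy}\xspace}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\chol}{chol}

\title{Critical Paths of Exact Tiled Bidiagonalization\\ with Unlimited Workspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faverge, Langou, Robert and Dongarra reduce a matrix of $p\times q$ tiles to band bidiagonal form with a critical path of length $\Theta(q\log p)$, the shortest among algorithms that alternate QR and LQ steps. We remove this restriction and allow unlimited workspace. We assume exact arithmetic, a task graph that does not depend on the tile size or on the data, and at least one input on which no pivot vanishes. With the six standard QR kernels and free copies of tiles, the optimal critical path is $\Theta(q+\log p)$: it is at least $10(q-1)$, and $20q+O(\log p+\log^2q)$ is attained for almost all inputs. When tile sums, products, triangular solves and unpivoted LU and Cholesky factorizations are also available, we show that (i) a full matrix needs $q-1$ nested tile inversions, and $q$ suffice; and (ii) a square upper band matrix with $w\ge2$ tile superdiagonals needs $\lceil(1-1/w)(q-1)\rceil$ of them, up to an additive error of $2$, if the right transformation fixes the first tile column. The upper bounds use Krylov matrices, and we make no claim of numerical stability for them.
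\end{abstract}

\section{Introduction}

Most dense solvers for the singular value decomposition begin with an orthogonal reduction to bidiagonal form. Tiled algorithms carry out the main part of this reduction with small kernels acting on $n_b\times n_b$ blocks, called tiles. The kernels form a task graph, and the critical path of this graph limits the speed of the reduction on any number of cores.

Faverge, Langou, Robert and Dongarra~\cite{FLRD} analyze these graphs for a matrix of $p\times q$ tiles. Their algorithm \greedy has critical path $6q\log_2p+6q\log_2q+O(q+\log p)$, and they prove it optimal among algorithms that alternate one QR step and one LQ step. A preliminary QR factorization (\rbidiag) lowers the leading term to $12q\log_2q$ when $p=o(q^2)$. These results leave open what a different task graph could achieve. Such a graph might create fill-in, work on many copies of the matrix, or use non-orthogonal transformations. The answer is not obvious, because scalar linear algebra has exact algorithms of polylogarithmic depth~\cite{Csanky}.

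We answer the question for exact algorithms whose graph is the same for all tile sizes and all data, and which avoid zero pivots on at least one input. Besides the critical path, we count the tile inversions along a path, including those hidden in Householder kernels. We call this count the \emph{division depth}. Under these assumptions, our results are as follows.
\begin{itemize}
\item A lower bound of $q-1$ on the division depth for full matrices, even if the orthogonal factors are never formed. Depth $q$ is attainable (Theorem~\ref{th.full}).

\item The order of the optimal critical path with the six kernels of~\cite{FLRD} and free copies of tiles. It is $\Theta(q+\log p)$, and it lies between $10(q-1)$ and $20q+o(q)$ when $\log p=o(q)$ (Theorems~\ref{th.kernel} and~\ref{th.cp}). For square matrices, the largest possible speedup over \greedy is thus asymptotically between $0.6\log_2q$ and $1.2\log_2q$.

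\item The optimal division depth, up to an additive error of $2$, for upper band matrices with $w\ge 2$ tile superdiagonals, when the right transformation fixes the first tile column. It is $\lceil(1-1/w)(q-1)\rceil$ (Theorem~\ref{th.band}). Removing a single tile diagonal therefore takes about half the depth needed for a full matrix, although the band matrix can be inverted in depth $1$.
\end{itemize}

Section~\ref{sec.related} reviews earlier work. Section~\ref{sec.algos} defines the model and describes a new algorithm, \kbidiag. Section~\ref{sec.cp} derives the upper and lower bounds, and Section~\ref{sec.conclusion} lists open questions.

\section{Related Work}
\label{sec.related}

{\bf Parallel bidiagonalization.}
The reduction goes back to Golub and Kahan~\cite{GK} in 1965, and the variant with a preliminary QR factorization was analyzed by Chan~\cite{Chan} in 1982. In 1985, Boja\'nczyk and Brent~\cite{BB} tridiagonalized an $n\times n$ matrix in $O(n\log n)$ systolic steps. In 1988, Schreiber~\cite{Schreiber} obtained the same order for bidiagonalization. This order appears again in a 2026 design for photonic meshes~\cite{FSS}. The tiled reduction is due to Ltaief, Kurzak and Dongarra~\cite{LKD}, and the shortest published critical paths that we know for it are those of~\cite{FLRD}. Later work on look-ahead~\cite{look} changes the shape of the band so that panel factorizations overlap with updates. For band inputs, Lang~\cite{Lang} gave a parallel bulge-chasing algorithm in 1996.

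\medskip\noindent{\bf Lower bounds for elimination schemes.}
In 1986, Cosnard, Muller and Robert~\cite{CMR} bounded the parallel time of QR factorization by Givens eliminations. In 2011, Bouwmeester, Jacquelin, Langou and Robert~\cite{BJLR} gave the lower bound $22q-30$ for tiled QR algorithms described by elimination lists. Leoncini, Manzini and Margara~\cite{LMM} proved P-completeness results for Householder and Givens QR. Like the optimality theorem of~\cite{FLRD}, these results prescribe how zeros are created. Our bounds do not.

\medskip\noindent{\bf Inversion height.}
The closest result to our lower bounds comes from algebra. In 1996, Reutenauer~\cite{Reut} proved that each entry of the inverse of an $n\times n$ matrix of noncommuting variables needs exactly $n$ nested inversions; see also~\cite{BR,HS}. His theorem concerns rational expressions. It does not cover square roots, triangular factors or Householder vectors, and it gives no useful bound for band reduction. Lemmas~\ref{lem.width} and~\ref{lem.exp} are a self-contained variant of his approach through linear representations. The new steps are the passage from actual kernels to noncommutative series (Lemma~\ref{lem.series}) and the expansion estimate for band matrices (Section~\ref{sec.band}).

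\medskip\noindent{\bf Other tools.}
We use the relation between Householder vectors and LU factorization~\cite{recon}, the differentiation of programs due to Baur and Strassen~\cite{BS}, and the standard evaluation of noncommutative series at nilpotent matrices~\cite{KV}. Our upper bounds combine the block Krylov description of bidiagonalization~\cite{GLO}, Keller-Gehrig's repeated squaring~\cite{KG}, and the inverse-free arithmetic of Benner and Byers~\cite{BeBy}.

\section{Tiled Programs for Bidiagonalization}
\label{sec.algos}

Throughout, $A$ is a real matrix of $p\times q$ tiles with $p\ge q\ge2$. We write $E$ for the first tile column of the identity matrix of $q\times q$ tiles.

\subsection{Tiled programs}

A \emph{tiled program} is a finite acyclic graph of operations on tiles. The graph does not depend on $n_b$. Its sources are the input tiles and the identity tile, and each value may be read any number of times. The operations are:
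\begin{enumerate}
\item[(O1)] $aX+bY$ for real constants $a,b$; $XY$; $X^T$; and the strictly lower, diagonal and strictly upper parts $\low(X)$, $\diag(X)$, $\up(X)$;
\item[(O2)] $\psi(\diag X)$, where $\psi$ is real analytic on an open subset of $\mathbb{R}$; and $\sgn(X)$, the diagonal matrix holding the signs of the diagonal of $R$ in the Householder factorization $X=QR$;
\item[(O3)] the factors of the unpivoted factorization $X=LU$, with $L$ unit lower triangular;
\item[(O4)] the inverse $X^{-1}$.
\end{enumerate}
We use the textbook Householder convention: a vector $x$ is always reflected to $-\operatorname{sign}(x_1)\|x\|e_1$. We call $x_1$ the pivot. Triangular solves are available through (O4). The Cholesky factor is $\chol(X)=(\diag U)^{-1/2}U$, where $X=LU$.

The \emph{division depth} of a value is the largest number of operations (O4) on a path leading to it. The division depth of a program is the maximum over its outputs.

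An input is \emph{regular} if all pivots in (O2) and (O3) are nonzero, all inverted tiles are nonsingular, and each $\psi$ is evaluated inside its domain. For each $n_b$, the regular inputs form an open set on which all values are analytic.

\subsection{Kernels}
\label{sec.kernels}

\begin{table}[ht]
\centering
\begin{tabular}{|l|lc|lc|}
\hline
Panel & Factor kernel & Cost & Update kernel & Cost\\ \hline
one square & GEQRT & 4 & UNMQR & 6\\
triangle over square & TSQRT & 6 & TSMQR & 12\\
triangle over triangle & TTQRT & 2 & TTMQR & 6\\ \hline
\end{tabular}
\caption{Costs used in~\cite{FLRD}, in units of $n_b^3/3$ flops.}
\label{tab.kernels}
\end{table}

A \emph{kernel program} is a graph of the kernels of Table~\ref{tab.kernels}. A factor kernel returns a triangle $R$ and a set of reflectors. Reflectors are read only by update kernels of the matching type. The triangular arguments of TSQRT and TTQRT must be triangles returned by factor kernels. Copies, transpositions and the constant tiles $0,\pm I$ involve no flops and have cost zero. Transposition provides the LQ kernels.

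Every kernel program is a tiled program. To see this, let a factor kernel act on $X$ stacked over $Y$, where $Y$ is absent for GEQRT and $X$ is triangular otherwise. In both cases the pivots are those of the factorization of $X$ alone, so
\[
R=\sgn(X)\chol(X^TX+Y^TY).
\]
Write the orthogonal factor in compact WY form $I-WTW^T$~\cite{SVL}. Here $T$ is nonsingular and upper triangular, and $W$ consists of a unit lower triangular tile $W_1$ over a tile $W_2$. Put $Z=-TW_1^TR$, which is upper triangular. Then
\[
X-R=W_1Z,\qquad W_2=YZ^{-1},\qquad T=-ZR^{-1}W_1^{-T}.
\]
The first relation gives $W_1$ and $Z$ by (O3). Update kernels use only (O1). Hence the division depth grows only when a path goes from a factor kernel to an update kernel through the reflectors, and it then grows by at most one. An input is regular exactly when all Householder pivots are nonzero.

\subsection{Bidiagonalization}

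We say that a program \emph{bidiagonalizes} if two conditions hold. First, it has a regular input for at least one $n_b$. Second, for every $n_b$ and almost every regular input, it outputs the $2q-1$ tiles of a tile upper bidiagonal matrix $B$ such that
\[
A=UBV^T,\qquad U^TU=I,\qquad V^TV=I.
\]
The program need not compute $U$ or $V$. Our lower bounds allow the tiles of $B$ to be full. Our algorithms return them in triangular form, so that $B$ has $n_b$ superdiagonals.

The program is \emph{anchored} if one can take $VE=E$. This is the case for \bidiag, for \rbidiag and for downward bulge chasing, whose right transformations never involve the first tile column.

An input has \emph{tile bandwidth} $w$ if $p=q$ and $A_{st}=0$ unless $0\le t-s\le w$. A program for such inputs reads only the tiles in the band. These are full tiles, and ``almost every'' then refers to their entries.

\subsection{Krylov bidiagonalization}
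\label{sec.krylov}

Let $G=A^TA$ and $K=[E,GE,\dots,G^{q-1}E]$. We call $A$ \emph{nondegenerate} if $AK$ has full column rank. For $n_b=1$, let $A_0$ have ones on its diagonal and first superdiagonal, and zeros elsewhere. Its matrices $K$ and $A_0K$ are upper triangular, with positive entries on and above the diagonal. Thus $A_0\otimes I$ is nondegenerate for every tile size, and so is almost every full or band input.

For nondegenerate $A$, let $K=VR_0$ and $AK=UR_1$ be the thin QR factorizations with positive diagonals. Then $VE=E$ and $A=UBV^T$, where $B=R_1R_0^{-1}$ is upper triangular. We also have $B^T=V^TGKR_1^{-1}$. For $j\le(q-1)n_b$, column $j$ of $GK$ is column $j+n_b$ of $K$. Hence column $j$ of $B^T$ vanishes below row $j+n_b$, and $B$ is band bidiagonal.

For $M\in\{K,AK\}$, let $M_k$ be tile column $k$ of $M$, and let $\widetilde M_k$ be its component orthogonal to $M_1,\dots,M_{k-1}$. Tile column $k$ of $V$ or $U$, respectively, is
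\begin{equation}
\label{eq.normalize}
\widetilde M_k\,\chol(\widetilde M_k^T\widetilde M_k)^{-1}.
\end{equation}
Neither factor has to wait for the other. Algorithm \kbidiag exploits this using only the six kernels.

\paragraph{Cancellation.}
Let $X$ and $Y$ be tile rows whose first tiles are $X_1$ and $Y_1$, with $X_1$ nonsingular. We zero $Y_1$ by an ordinary TS or TT elimination against a \emph{copy} of $X$, and we discard that copy. The new row is $S'X+SY$, where $[S',S]$ has full row rank and $S'X_1+SY_1=0$. It therefore equals
\begin{equation}
\label{eq.cancel}
S\,(Y-Y_1X_1^{-1}X),\qquad S\text{ nonsingular}.
\end{equation}
One pivot row can serve many cancellations at the same time.

\paragraph{Sums and products.}
A \emph{scaled form} of a tile row $X$ is a row $S(-I,X)$ with $S$ nonsingular. A scaled form of a matrix is a scaled form of each of its tile rows. We now omit the nonsingular left factors, which affect~\eqref{eq.cancel} only through $S$. The pivot rows $(-I,0,0,X)$ and $(0,-I,0,X')$ cancel the first two tiles of $(I,I,-I,0)$ and leave $(-I,X+X')$. For a tile $F$, the pivot row $(-I,0,X)$ cancels the first tile of $(F,-I,0)$ and leaves $(-I,FX)$.

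We can therefore add and multiply matrices in scaled form. In a product, we form all terms at once and add them along binary trees. Vertical concatenation is free, and horizontal concatenation is a sum of matrices padded with zeros.

\paragraph{Algorithm \kbidiag.}
There are four phases.
\begin{enumerate}
\item With TS cancellations, compute scaled forms of $G,G^2,G^4,\dots$. Obtain $K$ by the doubling rule $K^{(2m)}=[K^{(m)},G^mK^{(m)}]$, starting from $K^{(1)}=E$, and obtain $K^T$ by the transposed rule. Then compute a scaled form of $[M^TM,M^T]$ for $M=K$ and for $M=AK$, and drop the extra first tile of each row.

\item For both matrices and for $k=1,\dots,q-1$, use row $k$ to cancel tile $k$ of all later rows at once, with TT kernels. By~\eqref{eq.cancel} and induction, row $i\ge k$ equals $S\,Y_i^T[M,I]$ before step $k$, where $S$ is nonsingular and $Y_i$ is the component of $M_i$ orthogonal to $M_1,\dots,M_{k-1}$. Its tile $k$ is $SM_i^T\widetilde M_k$, which is nonsingular for $i=k$. The right part of row $k$ is $S\widetilde M_k^T$.

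\item Transpose each such right part and factor it with a binary QR tree. The thin orthogonal factors $\widehat V_k$ and $\widehat U_k$ equal $V_k$ and $U_k$ up to orthogonal tiles on the right. For $M=K$ we take $\widehat V_1=E$ without a tree, and for $k\ge2$ we omit the top tile, which is zero. Apply the tree of $\widehat V_k$ to a copy of $A^T$; the root row is $(A\widehat V_k)^T$. Apply the trees of $\widehat U_k$ and $\widehat U_{k-1}$ to copies of $A\widehat V_k$. This gives tile column $k$ of the tile bidiagonal matrix $\widehat B=\widehat U^TA\widehat V$.

\item For $k=1,\dots,q$, compute the QR factorization of $\widehat B_{kk}$. If $k<q$, update $\widehat B_{k,k+1}$, compute its LQ factorization, and update $\widehat B_{k+1,k+1}$.
\end{enumerate}
For every nondegenerate $A$, the result is a band bidiagonal form whose right factor fixes $E$. This holds whichever valid QR factorizations the kernels return.

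\subsection{Comments}

\paragraph{Independence of the tile size.}
The algorithms of~\cite{FLRD} have this property, and our lower bounds need it. If $n_b=1$ is fixed, the entries of $\widetilde M_k$ are quotients of determinants, so a bounded division depth is enough.

\paragraph{Methods outside the model.}
We do not cover pivoting, iterations stopped at a tolerance, or kernels that compute the spectral decomposition of a tile.

\section{Critical paths}
\label{sec.cp}

We begin with the upper bounds. We then develop a common tool for the lower bounds, and apply it to full matrices and to band matrices.

\subsection{Upper bounds}

\subsubsection{Critical path of \kbidiag}

A product of scaled forms of sizes $a\times b$ and $b\times c$ takes time $O(1+\log b)$ and $O(abc)$ kernels. Phase~1 has $O(\log q)$ products with all dimensions $O(q)$, and $O(1)$ products with one dimension equal to $p$. It ends at time $O(\log p+\log^2q)$.

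A step of Phase~2 takes $4+6+6=16$ units, since TTQRT runs concurrently with UNMQR. Phase~3 adds a delay of $O(\log p)$, independently for each $k$. So the tiles needed by step $k$ of Phase~4 are ready at time $t_0+16k$, where $t_0=O(\log p+\log^2q)$. That step takes at most $2(4+6)=20$ units, and by induction it ends by time $t_0+16+20k$. Phases~2 to~4 use $O(pq^2)$ kernels.

We must also exhibit a regular input. Take $n_b=1$, where it is enough that every argument of GEQRT be nonzero. In Phase~1 these arguments are scaling factors, which are nonzero. In Phase~4 they are, up to sign, the band entries of $B$, which are nonzero for nondegenerate $A$.

In the other two phases, each argument is a nonzero multiple of a rational function of $A$. In Phase~2 this function is $M_i^T\widetilde M_k$ with $i\ge k$, which is positive at $A_0$. In Phase~3 it is an entry of $\widetilde M_k$. Entry $k$ is nonzero at $A_0$, and permuting the rows of $A_0$, or its columns $2,\dots,q$, moves that entry to any position used by the tree. So none of these functions vanishes identically, and almost every scalar input is regular. We have obtained the following result.

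\begin{theorem}
\label{th.kernel}
\kbidiag is an anchored kernel program that bidiagonalizes. In exact arithmetic it is correct for every nondegenerate input. It has $O(pq^2+q^3\log q)$ kernels and a critical path of length at most $20q+O(\log p+\log^2q)$.
\end{theorem}

\subsubsection{Division depth}
\label{sec.upper}

We now allow all the operations (O1)--(O4). The matrices $K$ and $AK$ have depth $0$. Block Gram--Schmidt gives $\widetilde M_k$ at depth $k-1$, and~\eqref{eq.normalize} adds one level. Hence $B=U^TAV$ has depth at most $q$.

For tile bandwidth $w\ge2$ we can do better. Let $r=\lfloor(q-1)/w\rfloor+1$. For $j\le r$, the column $M_j$ vanishes below tile $1+(j-1)w$. Since $G_{i+w,i}=A_{i,i+w}^TA_{ii}$, that tile is a possibly empty product of input tiles and their transposes. So the first $r$ columns of $M$ contain a tile triangular $r\times r$ submatrix whose diagonal tiles are generically nonsingular. Its inverse has depth $1$.

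Let $r\le k<q$. We run Gaussian elimination on the first $k$ columns of $M$, treating the first $r$ together and the others one at a time. The pivot rows are chosen once, from one generic input with $n_b=1$. Tensoring that input with the identity shows that the choice works almost everywhere for every $n_b$. At depth $1+k-r$ we obtain a matrix $N$ of $q-k$ tile columns that spans the orthogonal complement of $M_1,\dots,M_k$. Then
\[
\widetilde M_{k+1}=N(N^TN)^{-1}N^TM_{k+1}.
\]
Inverting the positive definite matrix $N^TN$ takes $q-k$ more levels, for a total of $q-r+1$. For $k<r$, Gram--Schmidt gives $\widetilde M_{k+1}$ at depth $k\le r-1\le q-r$. After~\eqref{eq.normalize}, we have an anchored program of depth at most
\begin{equation}
\label{eq.bandupper}
q-r+2=\lceil(1-1/w)(q-1)\rceil+2.
\end{equation}

\subsection{From tiled programs to power series}

\subsubsection{A family of inputs on which the kernels are rational}

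We use formal series $s=\sum_\omega s_\omega\omega$ with complex coefficients, where $\omega$ runs over the words in finitely many noncommuting letters. The constant term of a series, or of a matrix of series, carries the subscript $\emptyset$.

Fix a program and a regular input $C$ with tile size $d$. Let $\bX$ have a distinct letter at each scalar position of the input tiles, and zeros elsewhere. Let $\bY$ have the transposed pattern and a second set of distinct letters. We construct inputs on which $A$ behaves like $C+\bX$ and $A^T$ behaves like $C^T+\bY$.

All operations commute with the map $X\mapsto I_m\otimes X\otimes I_2$, which only repeats the pivots. Applying this map to each tile of $C$ therefore gives a regular input $C^{(m)}$ with tile size $2md$. On a small complex polydisc around $C^{(m)}$, all values extend holomorphically. They are computed there by the same operations, with no conjugation in $X^T$ and with $\sgn$ held constant.

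Let $\nu$ assign a strictly upper triangular $m\times m$ matrix to each letter, and extend it multiplicatively to words. For a $d\times d$ matrix of series $S$, put $\nu(S)=\sum_\omega\nu(\omega)\otimes S_\omega$. This sum is finite, and $\nu(ST)=\nu(S)\nu(T)$. The matrix
\[
\Pi=\frac12\begin{pmatrix}1&\mathrm{i}\\-\mathrm{i}&1\end{pmatrix}
\quad\text{satisfies}\quad \Pi^2=\Pi,\quad \Pi^T=I_2-\Pi.
\]
For two matrices of series with $S'_\emptyset=S_\emptyset^T$, define the tile
\[
\langle S,S'\rangle=\nu(S)\otimes\Pi+\nu(S')^T\otimes\Pi^T.
\]
View it as an $m\times m$ array of blocks of order $2d$. Its diagonal blocks equal $S_\emptyset\otimes I_2$. The blocks above them come only from $S-S_\emptyset$, and those below come only from $S'-S'_\emptyset$. Linear combinations act on each component, and we have
\begin{align*}
\langle S,S'\rangle\langle T,T'\rangle&=\langle ST,\,T'S'\rangle,\\
\langle S,S'\rangle^T&=\langle S',\,S\rangle,\\
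\langle S,S'\rangle^{-1}&=\langle S^{-1},\,S'^{-1}\rangle,\\
\up\langle S,S'\rangle&=\langle \up(S_\emptyset)+S-S_\emptyset,\ \up(S_\emptyset)^T\rangle.
\end{align*}
The rule for $\low$ follows by transposition. The results of $\diag$ and of (O2) are the same as at $C^{(m)}$, so they have the form $\langle F,F\rangle$ with $F$ constant and diagonal. Finally, if $S_\emptyset=L_\emptyset U_\emptyset$ is an LU factorization, the product rule gives
\[
\langle S,S'\rangle=\langle L_\emptyset,\ U_\emptyset^{-T}S'\rangle\;\langle L_\emptyset^{-1}S,\ U_\emptyset^T\rangle.
\]
The first factor is unit lower triangular and the second is upper triangular. They are therefore the outputs of (O3).

We give the input tile $A_{st}$ the pair $((C+\bX)_{st},(C^T+\bY)_{ts})$. The rules above then attach a pair $(M^+,M^-)$ to every value $M$ of the program. This pair does not depend on $m$ or $\nu$, and $M^+_\emptyset$ is the value of $M$ at $C$. For small $\nu$, the program computes $\langle M^+,M^-\rangle$ on the corresponding input. Only (O4) inverts a nonconstant matrix of series.

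Suppose that $M$ vanishes at all regular inputs. Then it vanishes on each polydisc, so $\nu(M^+)=0$ for small $\nu$. Given a word $\omega=x_1\cdots x_{m-1}$, take $\nu(x)=\varepsilon\sum_{t:\,x_t=x}e_te_{t+1}^T$. Block $(1,m)$ of $\nu(M^+)$ is then $\varepsilon^{m-1}M^+_\omega$, so $M^+_\omega=0$. This proves the following lemma.

\begin{lemma}
\label{lem.series}
Let $C$ be a regular input of a tiled program, with tile size $d$. There is a map $M\mapsto M^+$ from the values of the program to $d\times d$ matrices of series with these properties.
\begin{enumerate}
\item[(a)] It preserves the identity, linear combinations and products. Tile by tile, $A^+=C+\bX$ and $(A^T)^+=C^T+\bY$.
\item[(b)] If $M$ vanishes at all regular inputs of all tile sizes, then $M^+=0$.
\item[(c)] If $M$ has division depth $k$, the entries of $M^+$ are built from constants and letters by sums, products and at most $k$ nested inversions of $d\times d$ matrices with nonsingular constant term.
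\end{enumerate}
\end{lemma}

\subsubsection{Width of a series}

For a letter $x$, let $\partial_xs=\sum_\omega s_{x\omega}\omega$. Then
\[
\partial_x(st)=(\partial_xs)t+s_\emptyset\,\partial_xt.
\]
For a finite-dimensional space $F$ of series, let
\[
F^\circ=\{s\in F:\partial_xs\in F\text{ for all }x\},\qquad b(F)=\dim F-\dim F^\circ.
\]
A \emph{chain} is a finite increasing sequence of spaces that starts at $0$ and gains at most one dimension at each step. A chain $F_0\subseteq\dots\subseteq F_\ell=F$ has \emph{width at most $h$} if $b(F_k)\le h$ for all $k$ and $b(F)=0$. Let $\cW_h$ be the set of series that lie in the last space of such a chain. Constants and letters belong to $\cW_0$. We examine the three operations of Lemma~\ref{lem.series}(c).

\emph{Sums.} We have $b(F+F')\le b(F)+b(F')$, because $(F+F')^\circ$ contains $F^\circ+F'^\circ$. Given two chains of width at most $h$, we can thus continue the first with the spaces $F+F'_k$. So $\cW_h$ is a vector space, and any finite subset of it lies in a single chain of width at most $h$.

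\emph{Products.} Let $t\in F$, and continue the chain with the spaces $F+F_kt$. By the product rule, $(F+F_kt)^\circ$ contains $F+F_k^\circ t$. The width remains at most $h$, so $Ft\subseteq\cW_h$.

\emph{Inverses.} Let $S$ be a $d\times d$ matrix with entries in $F$ and with $S_\emptyset$ nonsingular. Let $y$ be a column of $S^{-1}$, and let $H$ be the span of its entries $y_1,\dots,y_d$. Take any chain up to $H$; its spaces have $b\le d$. Continue, for $j=1,\dots,d$ and $k=0,\dots,\ell$, with
\[
H_{jk}=H+Fy_1+\dots+Fy_{j-1}+F_ky_j.
\]
We have $\partial_x((s-s_\emptyset)y_i)=(\partial_xs)y_i$. Hence $H_{jk}^\circ$ contains $(s-s_\emptyset)y_i$ when $i<j$ and $s\in F$, and also when $i=j$ and $s\in F_k^\circ$. These elements span $H_{jk}$ together with $H$ and at most $h$ other elements. So $b(H_{jk})\le h+d$. The last space has $b=0$, because $\partial_xy=-S_\emptyset^{-1}(\partial_xS)y$.

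Each level of inversion thus adds at most $d$ to the width, and we conclude as follows.

\begin{lemma}
\label{lem.width}
In the setting of Lemma~\ref{lem.series}, if $M$ has division depth at most $k$, then the entries of $M^+$ lie in $\cW_{kd}$.
\end{lemma}

\subsubsection{Solutions of linear systems}

Let $\mathcal U$ and $\mathcal V$ be complex vector spaces, and let $L=L_0+\sum_xxL_x$, where $L_0$ and the $L_x$ are linear maps from $\mathcal U$ to $\mathcal V$. For a finite-dimensional subspace $\Xi\subseteq\mathcal U$, define its image and its \emph{excess} by
\[
L[\Xi]=L_0\Xi+\sum_xL_x\Xi,\qquad e(\Xi)=\dim L[\Xi]-\dim\Xi.
\]
Let $\xi\in\cW_h\otimes\mathcal U$ be such that $L\xi$ is constant. This means that
\begin{equation}
\label{eq.system}
L_0\,\partial_x\xi+L_x\xi=0\qquad\text{for every letter }x.
\end{equation}
Choose a chain $(F_k)$ of width at most $h$ with $\xi\in F\otimes\mathcal U$. Each linear form $\phi$ on $F$ gives a vector $\phi(\xi)\in\mathcal U$. Put
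\[
\Xi_k=\{\phi(\xi):\phi(F_k)=0\},\qquad \Xi'_k=\{\phi(\xi):\phi(F_k^\circ)=0\}.
\]
Then $\Xi_k\subseteq\Xi'_k$ and $\dim\Xi'_k\le\dim\Xi_k+h$. If $\phi$ vanishes on $F_k$, then $\phi\circ\partial_x$ vanishes on $F_k^\circ$. By~\eqref{eq.system}, it follows that $L[\Xi_k]\subseteq L_0\Xi'_k$, so $e(\Xi_k)\le h$. Read backwards, the spaces $\Xi_k$ form a chain. It ends at the span of the coefficients $\xi_\omega$, since the forms $s\mapsto s_\omega$ span the dual of $F$. We record this for later use.

\begin{lemma}
\label{lem.exp}
If $\xi\in\cW_h\otimes\mathcal U$ and $L\xi$ is constant, there is a chain from $0$ to $\Xi_*=\operatorname{span}\{\xi_\omega\}$ in which every space has excess at most $h$.
\end{lemma}

\subsection{Lower bounds for full matrices}

\subsubsection{Division depth}

Consider a program of division depth $D$ that bidiagonalizes full matrices. By continuity, at every regular input of full rank,
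\[
\sum_{k=1}^q\log|\det B_{kk}|=\tfrac12\log\det(A^TA).
\]
The gradient of this function is $\Gamma=A(A^TA)^{-1}$. We extend the program to compute $\Gamma$, by applying the chain rule backwards as in~\cite{BS}. A bar denotes the derivative with respect to a value, and we start from $\bar B_{kk}=B_{kk}^{-T}$.

The backward rules for (O1) use only (O1), and $\sgn$ contributes zero. The other operations contribute the following terms to $\bar X$:
\[
\begin{array}{ll}
Y=\psi(\diag X):&\psi'(\diag X)\diag(\bar Y),\\[2pt]
Y=X^{-1}:&-Y^T\bar YY^T,\\[2pt]
X=LU:&L^{-T}\big(\low(L^T\bar L)+(\diag+\up)(\bar UU^T)\big)U^{-T}.
\end{array}
\]
The last rule follows by splitting $L^{-1}\,\mathrm dX\,U^{-1}=L^{-1}\mathrm dL+\mathrm dU\,U^{-1}$ into triangular parts. Every new inversion is applied to a value of the original program of depth at most $D$. So $\Gamma$ has depth at most $D+1$.

Every regular input of full rank is regular for the extended program. Fix one such input $C$. Replacing it by $C^{(1)}$ if necessary, we may assume that $d\ge2$. Since $A^T\Gamma=I$, Lemma~\ref{lem.series} gives
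\[
(C^T+\bY)\,\Gamma^+=I.
\]
We apply Lemmas~\ref{lem.width} and~\ref{lem.exp} with $L=C^T+\bY$, with $h=(D+1)d$, and with $\xi$ the first column of $\Gamma^+$. As $\xi\ne0$, the chain contains a line $\Xi$. The maps $L_x$ include all matrix units of size $qd\times pd$, so $L[\Xi]=\CC^{qd}$. Hence $qd-1\le(D+1)d$. Because $d\ge2$, this forces $D\ge q-1$. Together with Section~\ref{sec.upper}, this gives the next theorem.

\begin{theorem}
\label{th.full}
Every tiled program that bidiagonalizes full matrices of $p\times q$ tiles has division depth at least $q-1$. There is such a program of division depth at most $q$.
\end{theorem}

\subsubsection{Critical path of kernel programs}

A kernel program of division depth $D$ has a path from a source that passes at least $D$ times from a factor kernel to an update kernel through the reflectors (Section~\ref{sec.kernels}). Each of these updates costs at least $6$. Each is preceded on the path by a maximal run of factor kernels. The first kernel of that run receives its tile from a source or from an update. It is therefore GEQRT or TSQRT, and costs at least $4$. Thus
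\begin{equation}
\label{eq.ten}
\text{critical path length}\ \ge\ 10D.
\end{equation}

Next, $\|B\|_F=\|A\|_F$, so the $2q-1$ outputs together depend on all $pq$ input tiles. A kernel has at most three arguments. If no path has more than $\ell$ kernels, then $(2q-1)3^\ell\ge pq$, so $\ell\ge\log_3(p/2)$. Every kernel costs at least $2$. Combining these bounds with Theorems~\ref{th.kernel} and~\ref{th.full}, we obtain the order of the optimal critical path.

\begin{theorem}
\label{th.cp}
The shortest critical path $\mathrm{CP}(p,q)$ of a kernel program that bidiagonalizes full matrices of $p\times q$ tiles satisfies
\[
\max\{10(q-1),\,2\log_3(p/2)\}\le\mathrm{CP}(p,q)\le20q+O(\log p+\log^2q).
\]
In particular, $\mathrm{CP}(p,q)=\Theta(q+\log p)$.
\end{theorem}

\subsection{Lower bound for band matrices}
\label{sec.band}

A band input is tile triangular, so its determinant is no obstacle. We use instead the linear relation among $E,GE,\dots,G^qE$. Consider an anchored program of division depth $D$ that bidiagonalizes inputs of tile bandwidth $w$, where $2\le w\le q-1$.

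\subsubsection{A linear system with polynomial unknowns}

Let $H=B^TB=V^TGV$. Since $V^TE=E$, the matrix $K_H=[E,HE,\dots,H^{q-1}E]$ equals $V^TK$. It is nonsingular for nondegenerate $A$. It is also tile upper triangular, because $H$ is tile tridiagonal. We can therefore invert it by inverting its diagonal tiles in parallel and then using only (O1).

We extend the program to compute the tiles $P_0,\dots,P_{q-1}$ of $K_H^{-1}H^qE$, which have depth at most $D+1$. They satisfy $G^qE=\sum_kG^kEP_k$. We also compute the tile columns
\[
Z_{q-1}=E,\qquad Z_{k-1}=A^T(AZ_k)-EP_k\quad(k=q-1,\dots,0).
\]
Then $Z_{-1}=0$ at almost every regular input, hence at every regular input. Let $z$ be a commuting variable and $Z(z)=\sum_{k=0}^{q-1}Z_kz^k$. We have
\[
A^TAZ(z)-zZ(z)=E\Big(\sum_kP_kz^k-z^qI\Big).
\]

The extended program has a regular input $C$, because nondegenerate inputs are dense. Let $d$ be its tile size and $n=qd$. Let $\pi$ delete the first $d$ components of a vector. We take $\mathcal U=\CC[z]^n\times\CC[z]^n$, $\mathcal V=\CC[z]^{n-d}\times\CC[z]^n$ and
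\[
L(\alpha,\beta)=\Big(\pi\big((C^T+\bY)\beta-z\alpha\big),\ (C+\bX)\alpha-\beta\Big).
\]
Let $\xi$ be the pair formed by the first columns of $Z(z)^+$ and $(AZ(z))^+$. Lemmas~\ref{lem.series} and~\ref{lem.width} show that $L\xi=0$ and $\xi\in\cW_h\otimes\mathcal U$, with $h=(D+1)d$.

The vector $\xi_\emptyset$ is nonzero, since $Z_{q-1}=E$, and $L_0\xi_\emptyset=0$. Moreover $L[\Xi_*]=L_0\Xi_*$ by~\eqref{eq.system}. Therefore
\begin{equation}
\label{eq.negative}
e(\Xi_*)<0.
\end{equation}
We will show that a chain can reach negative excess only by passing through a space of large excess.

\subsubsection{Counting leading terms}

The \emph{leading term} of a nonzero polynomial vector is the position of its first nonzero component, together with the degree of that component. The dimension of a subspace equals the number of distinct leading terms of its vectors.

Fix a finite-dimensional $\Xi\subseteq\mathcal U$. Let $I_k$ and $J_k$ be the sets of positions, in $\alpha$ and in $\beta$ respectively, of its leading terms of degree $k$. Define $I'_k\subseteq\{d+1,\dots,n\}$ and $J'_k\subseteq\{1,\dots,n\}$ in the same way for $L[\Xi]$. Then
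\[
e(\Xi)=\sum_{k\ge0}g_k,\qquad g_k=|I'_k|+|J'_k|-|I_k|-|J_k|.
\]

Split $\{1,\dots,n\}$ into $q$ consecutive blocks of size $d$. For a set $I$, let $I^\uparrow$ be the union of the blocks $t-w,\dots,t$ over all blocks $t$ that meet $I$. Define $I^\downarrow$ likewise with the blocks $t,\dots,t+w$. Block numbers outside $1,\dots,q$ are ignored.

Let $(\alpha,\beta)\in\Xi$, and let $(i,j)$ be a scalar position in the band. The maps $L_x$ show that $L[\Xi]$ contains $(0,\alpha_je_i)$ and $(\pi(\beta_ie_j),0)$. The matrix $C$ is supported in the band, so combining these vectors with $L_0(\alpha,\beta)$ shows that $L[\Xi]$ also contains $(z\pi\alpha,\beta)$. Taking leading terms, with $I_{-1}=\emptyset$, we get
\begin{equation}
\label{eq.sets}
I'_k\supseteq(I_{k-1}\cup J_k^\downarrow)\setminus\{1,\dots,d\},\qquad
J'_k\supseteq J_k\cup I_k^\uparrow.
\end{equation}

Let $\mu=(q-1)d$, and \emph{assume that $|I_k|\le\mu$ for all $k$}. Put $\Delta_k=|I_{k-1}|-|I_k|$ and $u_k=|J'_k\setminus J_k|$. We derive three inequalities from~\eqref{eq.sets}.

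\medskip\noindent\emph{(i) $g_k\ge0$.}
If $J_k$ meets every block, then $|I'_k|=\mu\ge|I_k|$ and $|J'_k|\ge|J_k|$. Suppose instead that $J_k$ misses a block. The set $I'_k$ contains every block met by $J_k$, except block~$1$. If $J_k$ meets block~$1$, then $I'_k$ also contains the first block missed by $J_k$. Thus $|I'_k|\ge|J_k|$, and we also have $|J'_k|\ge|I_k|$.

\medskip\noindent\emph{(ii) $g_k\ge u_k+\Delta_k-d$.}
Indeed $g_k=u_k+|I'_k|-|I_k|$ and $|I'_k|\ge|I_{k-1}|-d$.

\medskip\noindent\emph{(iii) If $I_k\ne\emptyset$, then $g_k\ge(1-1/w)\Delta_k$.}
By (i) we may assume that $\Delta_k>0$, and by (ii) that $u_k<d$. Then every block of $I_k^\uparrow$ meets $J_k$. So $I'_k\cup\{1,\dots,d\}$ contains every block within distance $w$ of a block that meets $I_k$. If these are all the blocks, then $g_k\ge\mu-|I_k|\ge\Delta_k$.

Otherwise, take a block at distance more than $w$ from all blocks that meet $I_k$. Between it and the nearest such block, there are $w$ blocks that miss $I_k$ and lie within distance $w$ of the latter. Hence $g_k\ge|I'_k|-|I_k|\ge(w-1)d$. With (ii), this gives
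\[
g_k\ge\tfrac1w(w-1)d+\big(1-\tfrac1w\big)(\Delta_k-d)=\big(1-\tfrac1w\big)\Delta_k.
\]

\subsubsection{A space of large excess}

Consider the chain of Lemma~\ref{lem.exp}. By (i) and~\eqref{eq.negative}, its last space has $|I_k|>\mu$ for some $k$. Each step of the chain adds at most one leading term. So the chain contains a space $\Xi$ with $\max_k|I_k|=\mu$, and (i)--(iii) apply to this space.

Choose $k_0$ with $|I_{k_0}|=\mu$, and let $k_1$ be the first index after $k_0$ with $I_{k_1}=\emptyset$. We use (iii) for $k_0<k<k_1$, (ii) for $k=k_1$, and (i) for all other $k$. The sum telescopes:
\[
e(\Xi)\ge\big(1-\tfrac1w\big)\big(\mu-|I_{k_1-1}|\big)+|I_{k_1-1}|-d\ge\big(1-\tfrac1w\big)\mu-d.
\]
Since $e(\Xi)\le(D+1)d$, we find $D\ge(1-1/w)(q-1)-2$. As $D$ is an integer, this bound, together with~\eqref{eq.bandupper} and~\eqref{eq.ten}, proves our last result.

\begin{theorem}
\label{th.band}
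Let $2\le w\le q-1$. The least division depth $D(q,w)$ of an anchored tiled program that bidiagonalizes matrices of tile bandwidth $w$ satisfies
\[
\Big|\,D(q,w)-\big\lceil\big(1-\tfrac1w\big)(q-1)\big\rceil\,\Big|\le2.
\]
Every anchored kernel program for this problem has a critical path of length at least $10(1-1/w)(q-1)-20$, which is at least $5q-25$.
\end{theorem}

\subsection{Comments}

\paragraph{Numerical stability.}
The Krylov matrix $K$ is usually very ill conditioned, and \kbidiag uses much workspace. We have not implemented it and do not propose it for floating-point computation. It shows that the kernels alone do not force the factor $\log q$. The lower bounds apply to stable and unstable programs alike.

\paragraph{Comparison with QR.}
When $\log p=o(q)$ and $q$ is large, the critical path of \kbidiag is below the bound $22q-30$ of~\cite{BJLR}. The whole reduction then ends before an elimination list can complete the QR factorization that opens \rbidiag. There is no contradiction, since elimination lists do not copy their pivot rows.

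\paragraph{Other factorizations.}
The lower bound in Theorem~\ref{th.full} uses only the determinants of the diagonal output tiles. It therefore holds as well for programs that compute the triangular factor of a QR factorization, or of an LU factorization of a square matrix.

\section{Conclusion}
\label{sec.conclusion}

We have determined how far the critical paths of~\cite{FLRD} can be shortened by exact kernel programs that do not depend on the tile size. With copies of tiles the factor $\log q$ disappears, and the remaining linear term is known within a factor of two when $\log p=o(q)$. Adding products, solves and unpivoted factorizations does not make the depth sublinear. For anchored programs, this remains true when only one tile diagonal has to be removed.

Three questions remain open: (i) the exact constant between $10$ and $20$ in Theorem~\ref{th.cp}; (ii) whether Theorem~\ref{th.band} holds for programs that choose their own first tile column of $V$; and (iii) whether a backward stable kernel program with workspace can have a critical path of length $O(q+\log p)$.

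\end{document}
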